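# Sharp Limits of Dynamic Attack Detection in Cyber-Physical Systems with Known Actuator Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies attacks on continuous-time systems whose actuators have known amplitude bounds, which the operator can reach and the attacker cannot exceed. The attacker controls every actuator and knows all commands in advance. First, for a noise-free linear plant that has independent actuators and is observable from its unattacked sensors, a public switching command reveals every attack while following any admissible reference with arbitrarily small integrated error. Second, for the same plants under worst-case noise of size $\varepsilon$, and references that may come close to the bounds, we find the optimal order of tracking error plus undetected state deviation. It is $\varepsilon^{1/r}$ or $\varepsilon^{1/(r+1)}$, where $r$ is the number of Markov parameters needed to determine the input. Side initial state information and the time horizon decide between the two. Third, for small references the order is $\varepsilon^{1/2}$, provided that actuators outnumber sensors and the first Markov parameter has pairwise independent columns. Finally, for noise-free analytic control-affine plants, we give a necessary and sufficient condition for one plant-independent command to reveal every deviation of the state.

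## I. Introduction

An attacker who takes over the actuators of a cyber-physical system can often move its state without leaving a trace in the sensor data. Pasqualetti, Dörfler and Bullo [1] identify such attacks with the zero dynamics of the plant, and prove that injecting a test signal, even a secret one, does not reveal them. Chen, Kar and Moura [2] give the detector a linear function of the initial state, known from the physics of the plant. This removes some undetectable attacks. It does not remove *zero state inducing* attacks, which leave the output unchanged and exist whenever the attacked actuators outnumber the unattacked sensors.

Most countermeasures alter the system or keep a secret. Reference [3] modifies the system matrices, [4] adds secretly varying dynamics, and [5] samples the outputs faster than the inputs. Watermarking [6], [7] exposes forged sensor data by a private excitation.

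We use a second kind of physical side information, the amplitude bounds of the actuators. The negative results of [1] and [2] rest on superposition, which makes the known input irrelevant. With bounds the known input matters, because an actuator commanded to its upper bound can only be pushed down.

The closest earlier works are [8] and [9]. Kafash et al. [8] use actuator bounds to confine the states an attacker can reach, but not for detection. Trégouët and Kreiss [9] observe that constraints can prevent distinct inputs from having the same output, and that this requires trajectories on the boundary of the constraints. The uniqueness of extremal controls is also classical [10]. To our knowledge, earlier work neither constructs commands that follow a prescribed reference and leave no undetectable attack, nor determines what such commands can achieve in noise.

We make four contributions. The first three concern observable linear plants with independent actuators. First, without noise, a public command with finitely many switches reveals every attack, at arbitrarily small tracking error. One sensor can therefore protect any number of actuators. Second, and this is the main result, we determine the optimal order of the error under bounded noise, for references that may come close to the bounds. The subspace condition of [2], applied to an extended output, now separates two exponents. Public commands attain the optimum, and secret or adaptive commands do not improve it. Third, for small references and under a rank condition, two sensors already give a square-root law for any number of actuators. Finally, for noise-free analytic control-affine plants, we characterize when some command reveals every deviation of the state. The same commands then work for all such plants.

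The linear estimates use the unknown-input observer of Hautus [11], and the roots of $\varepsilon$ resemble those of noisy differentiation [12]. The nonlinear result is an unknown-input counterpart of Sussmann's universal input theorem [13]. It uses simulation relations [14], and its reduction to a submanifold follows the spirit of [15]. Unlike [2], we work in continuous time, and our commands switch quickly.

Section II gives the model. Section III states the results and Section IV proves them. Section V contains examples, and Section VI concludes.

## II. Background

### A. System Model

On an interval $[0,T]$, consider
$$\dot x=Ax+B(u+a)+w_x,\qquad y=Cx+w_y,\qquad y_\Omega=\Omega x(0).\tag{1}$$
Here $x\in\mathbb R^n$ is the state, $u\in\mathbb R^m$ is the operator's command, and $a\in\mathbb R^m$ is the attack. The output $y\in\mathbb R^p$ collects the sensors that the attacker cannot alter, and $y_\Omega$ is the side initial state information of [2]. All signals are measurable. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for its essential supremum over $[0,T]$. The noise is arbitrary subject to $\|w_x\|,\|w_y\|\le\varepsilon$.

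**Assumption 1.** The pair $(A,C)$ is observable and $B$ is injective.

**Assumption 2.** Both $u(t)$ and $u(t)+a(t)$ lie in $U=[-1,1]^m$.

The attacker may know the plant, the initial state, the noise and all future commands. An error of order $\varepsilon$ in the bounds can be absorbed into $w_x$.

We take signs entrywise, with $\operatorname{sign}0=0$. By Assumption 2, for any $\sigma\in\mathbb R^m$,
$$u=-\operatorname{sign}\sigma\quad\Longrightarrow\quad \sigma^\top a=\sum_i|\sigma_i||a_i|.\tag{2}$$

### B. Extended System Subspaces

Let $\mathcal O_k$ stack $C,CA,\dots,CA^k$, and let $\mathcal N(\cdot)$ denote a null space. Define
$$r=\min\{k\ge1:\ \mathcal O_{k-1}B\text{ is injective}\}.$$
Then $r\le n$, and $r=\lceil m/p\rceil$ for generic matrices. The subspace $\mathcal K=\mathcal N(\mathcal O_{r-2}B)$ is nonzero, where $\mathcal K=\mathbb R^m$ if $r=1$.

**Definition 1** (Weakly unobservable subspace [16]). $\mathcal V_k$ is the set of states $e(0)$ from which some unconstrained input $a$ keeps $\mathcal O_{k-1}e\equiv0$ along $\dot e=Ae+Ba$.

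For $k\ge r$, put $O=\mathcal O_{k-1}$ and $F_k=-(OB)^\dagger OA$. Differentiating $Oe\equiv0$ forces $a=F_ke$. Hence $\mathcal V_k$ is the unobservable subspace of the pair $(A+BF_k,O)$.

Write $F=F_r$, and let $Z$ be the restriction of $A+BF$ to $\mathcal V_r$. Its eigenvalues are the invariant zeros of $(A,B,\mathcal O_{r-1})$. We count $Z$ as Hurwitz if $\mathcal V_r=\{0\}$.

### C. Dynamic Attack Detection: Preliminaries

As in [1] and [2], a detector is *consistent* if it never raises an alarm on data from an attack-free run. A run is *undetectable* if no consistent detector raises an alarm on it. Equivalently, some attack-free run $\bar x$ with the same command has the same $y$ and $y_\Omega$. The deviation $e=x-\bar x$ then satisfies
$$\dot e=Ae+Ba+d,\quad u+a\in U,\quad \|d\|\le2\varepsilon,\quad\|Ce\|\le2\varepsilon,\quad\Omega e(0)=0.\tag{3}$$
Conversely, every solution of (3) arises in this way, by sharing the noise between the two runs.

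**Definition 2** (Damage). The damage $\Delta_T(u)$ of a command $u$ is the supremum of $\|e\|$ over all solutions of (3).

The operator would like to apply a reference input $v$, and may apply $u$ instead.

**Definition 3** (Tracking error). $\delta_T(u,v)=\sup_{t\le T}\big|\int_0^t(u-v)\big|$.

Integration by parts shows that the states produced by $u$ and $v$ differ by $O(\delta_T)$. This holds uniformly in $T$ if $A$ is Hurwitz.

### D. Problem Statement

Fix a margin $\eta\in(0,1)$ and define
$$J_T(\varepsilon)=\sup_{v:[0,T]\to(1-\eta)U}\ \inf_u\ \big[\delta_T(u,v)+\Delta_T(u)\big].$$
We ask 1) whether every attack can be detected when $\varepsilon=0$; 2) how $J_T$ depends on $\varepsilon$, $\Omega$ and $T$; 3) what is gained when the reference is small; and 4) what replaces observability for nonlinear plants.

The notation $\asymp$ means equality up to positive constant factors for all small $\varepsilon$.

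## III. Main Results

Assumptions 1 and 2 apply to Theorems 1–3.

### A. Detection Without Noise

**Theorem 1** (Complete detection). *Let $\varepsilon=0$ and $\Omega=0$. For every $v:[0,T]\to U$ and $h>0$, there are a command $u$ and a partition of $[0,T]$ into finitely many blocks of length at most $h$ such that:*

1. *$u$ takes values in the vertices of $U$, switches finitely often, and has $\delta_T(u,v)\le h$;*
2. *if the output on a block agrees with an attack-free output, then $a=0$ almost everywhere and $e=0$ on that block.*

A detector therefore only needs to test, block by block, whether the output minus the forced response to $u$ is a free response. This is the windowed test of [2], and it now detects zero state inducing attacks.

Approaching the bounds is essential. If $m>p$ and $u$ stays in $(1-\eta)U$, then a small zero state inducing attack is admissible, and the damage does not tend to zero with $\varepsilon$.

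### B. Noise, Side Information and Time Horizon

**Theorem 2** (Optimal order). *There is $\eta_0>0$, depending only on $m$ and $r$, such that for $0<\eta\le\eta_0$ the following orders hold.*

| Condition | $J_T(\varepsilon)$ for fixed $T\ge1$ | $\sup_{T\ge1}J_T(\varepsilon)$ |
|---|---|---|
| $\mathcal N(\Omega)\cap\mathcal V_r=\{0\}$, $Z$ Hurwitz | $\asymp\varepsilon^{1/r}$ | $\asymp\varepsilon^{1/r}$ |
| $\mathcal N(\Omega)\cap\mathcal V_r=\{0\}$, $Z$ not Hurwitz | $\asymp\varepsilon^{1/r}$ | $\asymp\varepsilon^{1/(r+1)}$ |
| $\mathcal N(\Omega)\cap\mathcal V_r\ne\{0\}$ | $\asymp\varepsilon^{1/(r+1)}$ | $\asymp\varepsilon^{1/(r+1)}$ |

*The upper bounds hold for every $\eta\in(0,1)$, with commands that depend causally on $v$ and use no measurements. The lower bounds use attacks and noise that depend causally on $u$.*

In the lower bounds, the attacked run reproduces a noise-free, attack-free output exactly. An operator who uses feedback therefore issues the same commands in both runs, and the bounds apply to every realization of those commands. Secrecy, randomization and adaptation cannot improve the order against an attacker who sees the current command.

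The theorem also gives the exact value of side initial state information in this setting. It can change $r+1$ to $r$, and can do no more. This takes $\dim\mathcal V_r$ suitably chosen linear measurements. The gain persists over unbounded horizons exactly when $Z$ is Hurwitz.

**Corollary 1** (Unknown attacked sensors). *Suppose the attacker also controls an unknown set of sensors, and the plant is observable from the others. For any $\eta\in(0,1)$, a command that does not depend on this set achieves $\delta_T+\Delta_T=O(\varepsilon^{1/(n+1)})$, uniformly in $T\ge1$.*

### C. Small References

The exponents in Theorem 2 deteriorate as $m/p$ grows. The references responsible lie near vertices of $U$.

**Theorem 3** (Square-root law). *Suppose $m>p$ and the columns of $CB$ are pairwise linearly independent. Fix $\eta\in(0,1)$ and any $\Omega$. For every $T\ge1$ and every reference with $\sum_i|v_i(t)|\le1-\eta$,*
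$$\inf_u\big[\delta_T(u,v)+\Delta_T(u)\big]\asymp\varepsilon^{1/2},$$
*with constants independent of $v$ and $T$.*

The condition on $CB$ holds generically as soon as $p\ge2$, whatever the number of actuators.

### D. Nonlinear Plants

Consider the noise-free plant without side initial state information,
$$\dot x=f(x,u+a),\qquad y=c(x),\tag{4}$$
under Assumption 2. The maps $f$ and $c$ are real analytic for $x$ in an open set $X\subset\mathbb R^n$, and $f$ is affine in its second argument.

**Definition 4** (Rich command). A command is *rich* if, in every interval, it takes each vertex of $U$ on a set of positive measure.

Any command can be made rich by changing it on a set of arbitrarily small measure. To do so, choose disjoint nowhere dense compact sets of positive measure, one for each vertex and each rational interval.

**Definition 5** (Imitation). A state $x_0$ *imitates* $\bar x_0$ if there is $\tau>0$ with the following property. For every command on $[0,\tau]$, some attack makes the output from $x_0$ equal the attack-free output from $\bar x_0$.

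**Definition 6** (Simulation manifold). This is a nonempty embedded analytic submanifold $\mathcal M\subset X\times X$ such that, at each $(\bar x,x)\in\mathcal M$, we have $c(\bar x)=c(x)$, and for every vertex $s$ there is $\tilde u\in U$ with $(f(\bar x,s),f(x,\tilde u))$ tangent to $\mathcal M$.

**Theorem 4** (Universal commands). *For the plant (4), the following are equivalent.*

1. *No state imitates a different state.*
2. *No simulation manifold is disjoint from the diagonal of $X\times X$.*
3. *Under every rich command, an attacked trajectory and an attack-free trajectory with equal outputs on an interval coincide on that interval.*
4. *Some command on $[0,1]$ has the property in 3) on every interval $[0,\tau]$, $0<\tau\le1$.*

Condition 1) lets the command depend on the pair of states. Condition 3) provides one command for all pairs and all plants.

**Corollary 2** (Triangular plants). *For any $m$, the conditions hold for analytic single-output plants in the uniformly observable form [15]*
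$$\dot x_j=x_{j+1}+f_j(x_1,\dots,x_j)+g_j(x_1,\dots,x_j)^\top(u+a),\qquad y=x_1,$$
*where $1\le j\le n$ and $x_{n+1}=0$.*

**Corollary 3** (Finite switching and noise). *Suppose the conditions of Theorem 4 hold. Fix a compact set $X_0\subset X$, a number $\rho>0$, and $v:[0,T]\to U$. There are $\varepsilon>0$ and a piecewise constant command $u$, with $\int_0^T|u-v|\le\rho$, that have the following property. Under additive noise of size $\varepsilon$, any attacked and attack-free trajectories that stay in $X_0$ and have equal outputs differ by at most $\rho$.*

## IV. Proof of Main Results

Below, $K$ denotes constants that may change from line to line. They may depend on the plant, $\Omega$ and $\eta$, but not on $\varepsilon$, $u$ or $a$. They depend on $T$ only where stated.

### A. Proof of Theorem 1

Divide $[0,T]$ into short intervals. On each, write the mean of $v$ as a convex combination of vertices, and apply these vertices in turn for the corresponding fractions of time. This gives a signal $u_0$ with $\delta_T(u_0,v)\le h/2$, which is constant on each of finitely many blocks. The blocks can be made as short as we wish.

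Since $B$ is injective, for each vertex $s$ there is $\lambda_s$ with $B^\top\lambda_s=-s$. Take the blocks shorter than $h$, and so short that $\operatorname{sign}(B^\top e^{-A^\top t}\lambda_s)=-s$ for all $s$ and all $t$ up to the block length.

Consider a block $[t_0,t_1]$ on which $u_0=s$, and a small $\tau>0$. The adjoint system
$$\dot\lambda=-A^\top\lambda+C^\top\theta$$
is controllable. Steer it from $0$ to $\lambda_s$ on $[t_0,t_0+\tau]$, set $\theta=0$ until $t_1-\tau$, and steer it back to $0$ at $t_1$. Use minimum-energy inputs, so that $\lambda$ is analytic on each of the three closed pieces. Every entry of $B^\top\lambda$ is nonzero at $t_0+\tau$ and at $t_1-\tau$, and so has finitely many zeros in the block.

Set $u=-\operatorname{sign}(B^\top\lambda)$, with any vertex value at those zeros. Then $u=u_0$ on the middle piece, so $\delta_T(u,v)\le h$ for small $\tau$.

If $Ce=0$ on the block, then
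$$0=\big[\lambda^\top e\big]_{t_0}^{t_1}=\int_{t_0}^{t_1}\big(\theta^\top Ce+\lambda^\top Ba\big)=\int_{t_0}^{t_1}\sum_i|(B^\top\lambda)_i||a_i|$$
by (2). Thus $a=0$ almost everywhere on the block, and observability gives $e=0$. ∎

### B. Proof of Theorem 2: Upper Bounds

The first lemma shows that a short saturating burst gives a one-sided measurement of $cA^je$.

**Lemma 1.** *Let $c$ or $-c$ be a row of $C$, let $1\le j\le n$, and let $I$ be an interval of length $\tau\le1$. There is a command $u_{c,j}$ on $I$, with $u_{-c,j}=-u_{c,j}$, under which every solution of (3) satisfies $cA^je(t)\le K\varepsilon\tau^{-j}$ at some $t\in I$.*

*Proof.* Take $I=[0,\tau]$. Let $\varphi$ be the multiple of $t^j(\tau-t)^j$ with integral one, and set
$$\lambda^\top=\sum_{i=0}^{j-1}(-1)^i\varphi^{(i)}\,cA^{j-1-i},\qquad u_{c,j}=-\operatorname{sign}(B^\top\lambda).$$
Then $\lambda$ vanishes at both ends of $I$, and the sum telescopes to give
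$$\dot\lambda^\top+\lambda^\top A=\varphi\,cA^j-(-1)^j\varphi^{(j)}c.$$
Integrating the derivative of $\lambda^\top e$ yields
$$\int_I\varphi\,cA^je=(-1)^j\int_I\varphi^{(j)}ce-\int_I\lambda^\top d-\int_I\lambda^\top Ba.$$
The last integral is nonnegative by (2). Since $\int_I|\varphi^{(i)}|\le K\tau^{-i}$, the right side is at most $K\varepsilon\tau^{-j}$. The left side is an average of $cA^je$. ∎

The second lemma is a finite-horizon form of the observer in [11].

**Lemma 2.** *Let $k\ge r$ and $T\ge1$. Let $e$ solve (3), and put $\rho=\|\mathcal O_{k-1}e\|+\|d\|$.*

1. *If $k>r$, then $\|e\|\le K\rho$.*
2. *If $k=r$ and $\mathcal N(\Omega)\cap\mathcal V_r=\{0\}$, then $\|e\|\le K\rho$ with $K$ depending on $T$. If $Z$ is also Hurwitz, $K$ is independent of $T$.*

*Proof.* Put $O=\mathcal O_{k-1}$, $H=B(OB)^\dagger$ and $\xi=(I-HO)e$. Then $(I-HO)B=0$ and $(I-HO)A=A+BF_k$. Hence
$$|e-\xi|,\quad |\dot\xi-(A+BF_k)\xi|,\quad |O\xi|,\quad|\Omega\xi(0)|\ \le\ K\rho.$$
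Use the observability decomposition of $(A+BF_k,O)$ to write $\xi=\xi_1+\xi_2$, with $\xi_2\in\mathcal V_k$ and $\xi_1$ in a fixed complement. The observability Gramian on a unit interval containing $t$ gives $|\xi_1(t)|\le K\rho$ for every $t$.

Suppose $k>r$, and consider a trajectory of $\dot e=Ae+Ba$ with $\mathcal O_{k-1}e\equiv0$. On it, both $\mathcal O_{r-1}\dot e$ and $\mathcal O_{r-1}Ae$ vanish. Thus $\mathcal O_{r-1}Ba=0$, so $a=0$, and then $e=0$ by observability. Therefore $\mathcal V_k=\{0\}$, which proves 1).

In case 2), $\Omega$ is injective on $\mathcal V_r$, so $|\xi_2(0)|\le K\rho$. Also $|\dot\xi_2-Z\xi_2|\le K\rho$. Variation of constants completes the proof. ∎

Now let $k\in\{r,r+1\}$. Divide $[0,T]$ into equal periods of length $h\in[\varepsilon^{1/k}/2,\varepsilon^{1/k}]$. Define the command on each period as follows.

- Share the first $\eta h$ time units equally among the bursts $u_{\pm c,j}$, for all rows $c$ of $C$ and all $1\le j\le k-1$. If $k=1$, apply zero during this time.
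- For the rest of the period, apply $\bar v/(1-\eta)$. Here $\bar v$ is the mean of $v$ over the preceding period, and $\bar v=0$ in the first period.

The bursts have total integral zero, so $\delta_T(u,v)\le3h$.

Let $e$ solve (3), and put $E=\|e\|<\infty$. Then $\|\dot e\|\le K(1+E)$. For $1\le j\le k-1$ we have $\varepsilon h^{-j}\le Kh$. By Lemma 1, in each period the function $cA^je$ takes a value at most $Kh$ and a value at least $-Kh$. Together with $\|Ce\|\le2\varepsilon$, this gives
$$\|\mathcal O_{k-1}e\|+\|d\|\le Kh(1+E).$$
In each case covered by Lemma 2, it follows that $E\le Kh(1+E)$. For small $\varepsilon$ this implies $E\le2Kh$. All upper bounds in the table follow. ∎

*Proof of Corollary 1.* Use the same command with $k=n+1$. Lemma 1 for a row $c$ uses only that sensor. Apply it, and then Lemma 2, to the unattacked rows, whose index $r$ is at most $n$. ∎

### C. Proof of Theorem 2: Lower Bounds

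We first show that a command which tracks a reference near a vertex leaves room for the attacker. We then compute the effect of using that room.

**Admissible attacks.** Let $v=(1-\eta)s$, where $s(t)$ is a vertex of $U$, and put
$$\mathcal G=\{t:\ s_i(t)u_i(t)\ge0\text{ for all }i\}.$$
At a time in $\mathcal G$, any $a$ with $|a|\le1$ and $s_ia_i\le0$ for all $i$ is admissible.

Let $I$ be an interval of length $\ell$ on which $s$ has at most $N$ constant pieces. The function $\sum_i(1-s_iu_i)$ is nonnegative and exceeds $1$ outside $\mathcal G$. Its integral over $I$ is at most $m(\eta\ell+2N\delta_T)$. Hence
$$\delta_T(u,v)\le\frac{\eta\ell}{2N}\quad\Longrightarrow\quad\operatorname{meas}(I\setminus\mathcal G)\le2m\eta\ell.\tag{5}$$

**Response to a modulated input.** Let $g$ be a smooth function with values in $\mathcal K$, and let $q$ be a bounded scalar function. Define
$$Q_0=q,\qquad Q_j(t)=\int_0^tQ_{j-1},\qquad M_j=\Big(A-\frac{d}{dt}\Big)^{j-1}Bg,\qquad \tilde e=\sum_{j=1}^rQ_jM_j.$$
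Since $M_{j+1}+\dot M_j=AM_j$, differentiation gives the first identity in
$$\dot{\tilde e}=A\tilde e+Bqg-Q_rM_{r+1},\qquad C\tilde e=Q_rCM_r.\tag{6}$$
The second holds because all derivatives of $g$ lie in $\mathcal K$, so that $CM_j=0$ for $j<r$.

**Choice of $\eta_0$.** A chain of $r$ integrators is controllable. Hence there is $L\ge1$, depending only on $r$, such that any state $R$ of the chain can be steered to zero in unit time by an input bounded by $L|R|$. Set $\eta_0=1/(4mL)$. Below, $\gamma>0$ is a sufficiently small constant.

**A short attack, of order $\varepsilon^{1/r}$.** Choose $b\in\mathcal K$ with $|b|=1$, and a constant vertex $s$ with $s_ib_i\le0$ for all $i$. Let $\ell=\gamma\varepsilon^{1/r}$ and $I=[T-\ell,T]$. If $\delta_T>\eta\ell/2$, the lower bound already holds.

Otherwise take $g=b$, $q=\mathbf 1_{\mathcal G\cap I}$ and $a=qb$. This attack is admissible, and $|Q_j|\le\ell^j$. By (6), the deviation $e=\tilde e$ has $e(0)=0$ and
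$$\|d\|,\ \|Ce\|\le K\ell^r\le\varepsilon.$$
By (5), $Q_1(T)\ge\ell/2$. Therefore $|e(T)|\ge|Bb|\ell/2-K\ell^2$. This proves the lower bound of order $\varepsilon^{1/r}$ for every $\Omega$ and every $T\ge1$.

**A long attack, of order $\varepsilon^{1/(r+1)}$.** We choose a curve $z$ in $\mathcal V_r$ in one of two ways.

- If $\mathcal N(\Omega)\cap\mathcal V_r$ contains $\theta\ne0$, fix $T$ and put $z(t)=e^{Zt}\theta$. Constants may then depend on $T$.
- If $Z$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta\ge0$, take an eigenvector $\theta$ with $|\theta|\le1$ and $\operatorname{Re}\theta\neq0$. Put $T=1/\varepsilon$ and $z(t)=(t/T)\operatorname{Re}(e^{\zeta(t-T)}\theta)$.

In both cases $\Omega z(0)=0$, $\|\dot z-Zz\|\le\varepsilon$ and $\|z\|\ge1/K$. The derivatives of $z$ up to order $r$ are bounded by $K$.

Each entry of $Fz$ changes sign a bounded number of times on any unit interval. In the first case this follows from analyticity. In the second, for $t>0$, the entry is a positive function times a sinusoid or a constant. We can therefore choose a vertex-valued $s(t)$ with $s_i(Fz)_i\le0$ that has at most $N$ pieces on any unit interval, with $N$ independent of $\varepsilon$. Let $v=(1-\eta)s$.

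Moreover, $Fz\in\mathcal K$. Indeed, $z$ and $(A+BF)z$ both lie in $\mathcal N(\mathcal O_{r-1})$, so for $j\le r-2$,
$$CA^jBFz=CA^j(A+BF)z-CA^{j+1}z=0.$$

Divide $[0,T]$ into equal cells whose length $\ell$ lies between $\gamma\varepsilon^{1/(r+1)}/2$ and $\gamma\varepsilon^{1/(r+1)}$. We may assume $\delta_T\le\eta\ell/(2N)$, since otherwise the lower bound holds. Then (5) applies to every cell.

The attacker would like to apply $g=\ell Fz$, but can rely only on the times in $\mathcal G$. It therefore applies
$$a=(1+q)g,\qquad 1+q=(1+\psi)\mathbf 1_{\mathcal G},$$
with a correction $\psi$ chosen as follows. In the rescaled time $t/\ell$, the vector $R=(Q_1/\ell,\dots,Q_r/\ell^r)$ is the state of a chain of $r$ integrators driven by
$$q=\psi-(1+\psi)\mathbf 1_{\mathcal G^c}.$$
At the start of each cell, choose $\psi$ to be an input, bounded by $L|R|$, that would steer $R$ to zero by the end of the cell.

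We claim that $|R|\le4m\eta$ at the start of every cell. Initially $R=0$. If the claim holds for one cell, then $|\psi|\le1$ on that cell. At its end, $R$ is the response to $-(1+\psi)\mathbf 1_{\mathcal G^c}$ alone. By (5), this input has $L^1$ norm at most $4m\eta$ in rescaled time. The entries of the impulse response are at most $1$ on a unit interval, so the claim holds for the next cell.

It follows that $0\le1+q\le2$ and $|Q_j|\le K\ell^j$ at all times. The attack is causal, and it is admissible for small $\ell$.

Put $e=\ell z+\tilde e$. By (6), $\dot e=Ae+Ba+d$, where
$$d=\ell(\dot z-Zz)-Q_rM_{r+1},\qquad Ce=Q_rCM_r,\qquad\Omega e(0)=0.$$
Since $|M_j|\le K\ell$, both $\|d\|$ and $\|Ce\|$ are at most $\ell\varepsilon+K\ell^{r+1}\le\varepsilon$. Finally,
$$\|e\|\ge\ell\|z\|-K\ell^2,$$
which is of order $\varepsilon^{1/(r+1)}$. This proves the remaining entries of the table.

In both attacks, $d$ and $Ce$ are bounded by $\varepsilon$ rather than $2\varepsilon$. Thus all the noise can be assigned to the attacked run, as claimed after Theorem 2. ∎

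### D. Proof of Theorem 3

*(Upper bound.)* Let $\beta_1,\dots,\beta_m$ be the columns of $CB$. Call $\theta\in\mathbb R^p$ *regular* if $\theta^\top\beta_i\ne0$ for all $i$, and then put $s(\theta)=-\operatorname{sign}(B^\top C^\top\theta)$. Choose a finite set $\Theta=-\Theta$ of regular vectors that spans $\mathbb R^p$ and produces every such vertex.

By pairwise independence, for each $i$ some vector is orthogonal to $\beta_i$ and to no other column. Perturbing it in the directions $\pm\beta_i$ gives two regular vectors whose vertices $s,s'$ differ only in entry $i$. The set $s(\Theta)$ is symmetric, so its convex hull contains $\pm(s-s')/2$. It therefore contains the unit $\ell^1$ ball.

Use equal periods of length $h\in[\sqrt\varepsilon/2,\sqrt\varepsilon]$. Share the first fraction $\eta$ of each period equally among the vertices $s(\theta)$, $\theta\in\Theta$. In the rest of the period, apply these vertices in turn so that their mean is $\bar v/(1-\eta)$, with $\bar v$ as in Section IV-B. Then $\delta_T\le3h$.

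On a subinterval $I$ where $u=s(\theta)$, (2) gives $\theta^\top CBa\ge|a|/K$. Integrating $\theta^\top C\dot e$ yields
$$\frac1K\int_I|a|\le K\varepsilon-\int_I\theta^\top CAe.\tag{7}$$
The left side is nonnegative. So in each period, for each $\theta\in\Theta$, there is a time with $\theta^\top CAe\le K\varepsilon/h\le Kh$. Let $E=\|e\|$. Since $\Theta$ is symmetric and spanning, and $\|\dot e\|\le K(1+E)$, we obtain
$$\|CAe\|\le Kh(1+E).$$
Substituting in (7) bounds the integral of $|a|$ over a period by $Kh^2(1+E)$. Its integral over a unit interval is then at most $Kh(1+E)$. Observability on unit intervals gives $E\le Kh(1+E)$, so $E=O(h)$.

*(Lower bound.)* Since $m>p$, the polynomial matrix
$$\begin{bmatrix}\zeta I-A&-B\\C&0\end{bmatrix}$$
has a nonzero polynomial kernel vector. Its state part is nonzero because $B$ is injective. Replace $\zeta$ by $d/dt$ and apply this vector to a smooth bump function supported in $(0,1)$. After scaling, we obtain $e_0\not\equiv0$ and $a_0$ with
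$$\dot e_0=Ae_0+Ba_0,\qquad Ce_0=0,\qquad e_0(0)=0,\qquad\|a_0\|\le1.$$

We may assume $\delta_T\le\gamma\sqrt\varepsilon$ for a small constant $\gamma$. Put $P(t)=\int_0^t(v-u)$ and
$$a=\sqrt\varepsilon\,(v-u+\eta a_0),\qquad e=\sqrt\varepsilon\,(BP+\eta e_0).$$
Then $u+a$ is a convex combination of $u$ and $v+\eta a_0$, so it lies in $U$. We have $d=-\sqrt\varepsilon\,ABP$ and $Ce=\sqrt\varepsilon\,CBP$, and both are bounded by $K\gamma\varepsilon\le\varepsilon$. Finally, $\|e\|\ge\sqrt\varepsilon\,(\eta\|e_0\|-K\delta_T)$, which is of order $\sqrt\varepsilon$. ∎

### E. Proof of Theorem 4 and Its Corollaries

Rich commands exist, so 3) implies 4). That 4) implies 1) is immediate from Definition 5.

*1) implies 2).* We show that if $(\bar x_0,x_0)$ lies on a simulation manifold $\mathcal M$, then $x_0$ imitates $\bar x_0$. For $u\in U$ and $z=(\bar x,x)\in\mathcal M$, let
$$\mathcal F(u,z)=\{(f(\bar x,u),f(x,\tilde u)):\tilde u\in U\}\cap T_z\mathcal M.$$
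This set is compact and convex. It is nonempty at the vertices, and hence for all $u\in U$ because $f$ is affine. The map $\mathcal F$ is locally bounded and has closed graph, so it is upper semicontinuous.

A bounded differential inclusion with nonempty compact convex values, measurable in time and upper semicontinuous in the state, has a local solution [17]. Apply this to $\dot z\in\mathcal F(u(t),z)$ in a chart of $\mathcal M$. The bound is uniform in $u$, so the time of existence is too. Measurable selection [17] provides the applied input $\tilde u(t)$, and the two outputs agree because $z$ stays in $\mathcal M$.

*2) implies 3).* Let $u$ be rich. Suppose $z(t)=(\bar x(t),x(t))$ has equal outputs, and $x\ne\bar x$ on some open interval. Consider all pairs $(I,\mathcal M)$ in which $I$ is a nonempty open subinterval and $\mathcal M\supset z(I)$ is an embedded analytic submanifold disjoint from the diagonal. Such pairs exist, since the complement of the diagonal is open.

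Choose a pair with $\dim\mathcal M$ minimal. After shrinking both, we may assume that $\mathcal M$ is connected, lies in one chart, and is the zero set of an analytic submersion $\Psi$. If $\mathcal M$ is open, take $\Psi$ with no components.

*Claim: an analytic function $\alpha$ on $\mathcal M$ that vanishes on $z(I')$, for an open subinterval $I'\neq\emptyset$, vanishes on all of $\mathcal M$.*

Suppose not. By analyticity, some partial derivative of $\alpha$ is not identically zero on $z(I')$. Choose one of least order. It is a first derivative of a function $\alpha'$ that vanishes on $z(I')$, and $d\alpha'\ne0$ at some point $z(t_0)$ with $t_0\in I'$. Near that point, $\{\alpha'=0\}$ is an analytic hypersurface of $\mathcal M$ containing $z(t)$ for $t$ near $t_0$. This contradicts minimality and proves the claim.

In particular, $c(\bar x)=c(x)$ on $\mathcal M$. For a vertex $s$, define
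$$S_s=\{z\in\mathcal M:\ D\Psi(z)\,(f(\bar x,s),f(x,\tilde u))=0\text{ for some }\tilde u\in U\}.$$
This set is closed in $\mathcal M$ because $U$ is compact. The derivative $\dot z(t)$ is tangent to $\mathcal M$ for almost every $t\in I$. By richness, $z(t)\in S_s$ for a dense set of times, and hence for all $t\in I$. Thus $z(I)\subset S=\bigcap_sS_s$.

Membership in $S_s$ is solvability in $U$ of a linear system whose coefficients are analytic in $z$. By the Tarski–Seidenberg theorem [18], solvability is determined by the signs of finitely many polynomials in those coefficients. Hence membership in $S$ is determined by the signs of finitely many analytic functions on $\mathcal M$.

By the claim, each of these functions either vanishes on $\mathcal M$ or is nonzero at $z(t)$ for an open dense set of times. So there is $t_0\in I$ such that all the signs are constant on a neighborhood $\mathcal M'$ of $z(t_0)$ in $\mathcal M$. Since $z(t_0)\in S$, we have $\mathcal M'\subset S$. Then $\mathcal M'$ is a simulation manifold disjoint from the diagonal, contrary to 2). ∎

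*Proof of Corollary 2.* Let $u$ be rich, and suppose the first $j<n$ coordinates of $x$ and $\bar x$ agree on an interval. Then $x_{j+1}-\bar x_{j+1}=-g_j^\top a$ almost everywhere. Fix a time $t_0$, and a vertex $s$ that maximizes $g_j^\top s$ for the value of $g_j$ at $t_0$. Let $t\to t_0$ through times at which $u(t)=s$ and the identity holds. By continuity, $x_{j+1}(t_0)\ge\bar x_{j+1}(t_0)$. The vertex $-s$ gives the opposite inequality. Induction from $j=1$ proves 3). ∎

*Proof of Corollary 3.* Choose a rich $u^*$ within $\rho/2$ of $v$ in $L^1$, and piecewise constant commands $u_k\to u^*$ in $L^1$. If the statement fails, then for all large $k$ there is a violating pair of trajectories with command $u_k$ and $\varepsilon=1/k$. Along a subsequence, the trajectories converge uniformly and the applied inputs converge weak-\*. Since $f$ is affine in the input, the limits are noise-free trajectories for the command $u^*$, one attacked and one attack-free. They have equal outputs and are at distance at least $\rho$. This contradicts 3). ∎

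## V. Examples

Consider a plant with two actuators and one sensor. With $\tilde u=u+a$, it is
$$\dot x_1=x_2+\tilde u_1,\qquad\dot x_2=x_3+\tilde u_2,\qquad\dot x_3=\beta\tilde u_2,\qquad y=x_1.$$
For any smooth $\varphi$ vanishing near $t=0$, the signal $a=(-\dot\varphi-\beta\varphi,\ \ddot\varphi)$ is a zero state inducing attack. Without actuator bounds, it is undetectable even when $x(0)$ is known exactly.

Here $r=2$, the subspace $\mathcal V_2$ is the $x_3$-axis, and $Z=-\beta$. The bursts of Lemma 1 are simple. For $j=1$, apply $(-1,0)$. For $j=2$, apply $(1,-1)$ and then $(-1,-1)$ for equal times. Each burst is also applied with the opposite sign.

For $\eta\le\eta_0$, Theorem 2 gives the optimal order $\varepsilon^{1/3}$ when $\Omega=0$. Knowing $x_3(0)$ improves it to $\varepsilon^{1/2}$ on each fixed horizon. The improvement is uniform over all horizons exactly when $\beta>0$.

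For nonlinear plants, observability is not enough. Take $\beta\ge0$ and
$$\dot x_1=x_2+(1+\beta x_2)\tilde u_1,\qquad\dot x_2=\tilde u_2,\qquad y=x_1,$$
on the set where $1+\beta x_2>0$. This plant is observable under $u=0$. The possible values of $\dot y$ form the interval
$$[(1-\beta)x_2-1,\ (1+\beta)x_2+1].$$
If $\beta<1$, the intervals for distinct values of $x_2$ are never nested. Every simulation manifold then lies in the diagonal, and any rich command reveals all deviations. If $\beta\ge1$, the set $\{x_1=\bar x_1,\ x_2>\bar x_2\}$ is a simulation manifold, and no command does.

## VI. Conclusion

Known actuator bounds remove the undetectable attacks that side initial state information leaves in place. For observable linear plants with independent actuators, a public switching command reveals every attack in the absence of noise. Under worst-case noise and for references near the bounds, the optimal error has order $\varepsilon^{1/r}$ or $\varepsilon^{1/(r+1)}$. The choice is determined by $\mathcal N(\Omega)\cap\mathcal V_r$ and, over unbounded horizons, by the stability of $Z$. For noise-free analytic control-affine plants, imitation of one state by another is the only obstacle to revealing every deviation.

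We have not determined the optimal order for stochastic noise, for nonlinear plants, or for references between those of Theorems 2 and 3. The effect of a limit on the switching rate also remains open.
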